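# A Tradeoff Between Demonstrations, Generator Samples, and Rounds of Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum entropy inverse reinforcement learning (IRL) can be carried out by a generative adversarial network (GAN) whose discriminator is given the generator's density. Finn, Christiano, Abbeel and Levine observed that the cost learned by the optimal such discriminator does not depend on the generator. This suggests that the generator, whose training is the expensive step, might be retrained only rarely. We determine how rarely. Consider a linear cost on trajectories of $T$ binary actions, and a learner with $n$ demonstrations, $N$ generator samples, and $R$ rounds of exact generator training. We show that the worst-case threshold for learning is

$$n^2N^R\approx 2^T,$$

where $n$ and $N$ are each determined up to polynomial factors, for every $R$. In particular, polynomially many samples require $\Theta(T/\log T)$ rounds. The lower bound holds for all learners. They may use arbitrary nonlinear costs, train exponentially many generators per round, query their densities, and reset them to any state. The upper bound is attained by the density-aware discriminator, with one generator per round trained on clipped log odds.

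## 1 Introduction

Sample-based algorithms for maximum entropy (MaxEnt) IRL [24] alternate between fitting a cost and training a policy to sample from it [10]. Finn et al. [9] identified this alternation with GAN training, using a discriminator that combines the learned cost with the generator's density. They emphasized two properties of the construction: the optimal cost is the same for every generator, and training remains consistent when the generator is imperfect. With unlimited data, a single generator of full support would therefore suffice.

With finite data, a poor generator can be very costly. The discriminator performs noise-contrastive estimation (NCE) [11], whose error can be exponentially large for natural fixed noise distributions [7, 14]. Those results, however, concern particular estimators and particular generators. They leave open whether a better loss, a generator pretrained on the demonstrations, or many generators trained in parallel could replace the alternation.

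We show that none of these can, and we quantify what each round is worth. Given $n$ demonstrations, with $n$ between a fixed polynomial and $2^{T/2}$, the number of generator samples needed in $R$ rounds is

$$\left(2^T/n^2\right)^{1/R}$$

up to a polynomial factor. Below this threshold, in some environment, the learned generator puts almost all of its mass on trajectories that the expert almost never takes. This happens even though the expert's cost is exactly linear and every generator is trained perfectly.

Above the threshold, a modification of the algorithm of Finn et al. succeeds, and its analysis explains both factors. Each round multiplies by roughly $N$ the probability of the expert trajectories that the generator does not yet cover, which gives $N^R$. The same discriminator can also be run against memorized demonstrations, where it learns from repeated trajectories. This gives $n^2$.

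## 2 Background

This section fixes notation, defines the resources that we count, and states the one external result used in the proofs. Logarithms are natural unless a base is shown.

### 2.1 Maximum Entropy Inverse Reinforcement Learning

A trajectory is a sequence of actions $\tau\in\mathcal X=\{0,1\}^T$, and the state is the prefix of actions taken so far. An *environment* assigns features $\phi(\tau)\in[-1,1]^d$ to each trajectory. The expert follows

$$p(\tau)=\frac1Z\exp(-\theta\cdot\phi(\tau)),\qquad \theta\in[-1,1]^d .$$

The learner knows neither $\theta$ nor $\phi$. Whenever it is shown a trajectory, it also sees that trajectory's features. One may think of the features as being revealed in the final state.

### 2.2 Generators and Discriminators

We allow the learner any cost $c(\tau,x)\in(-\infty,\infty]$, where $x$ is a feature vector, and we identify the cost with its weight function $f=e^{-c}$. The generator loss of [9] is $\mathbb E_q[c+\log q]$. Its minimizer is

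$$q_f(\tau)=\frac{f(\tau,\phi(\tau))}{Z_\varnothing(f)},\qquad\text{where}\quad Z_v(f)=\sum_{\tau\sqsupseteq v}f(\tau,\phi(\tau)).$$

The sum runs over trajectories with prefix $v$. The discriminator of [9] has the form $\hat p/(\hat p+q)$, where $\hat p$ is the Boltzmann model with a trainable normalizer, and it is fitted by log loss.

### 2.3 Rounds of Generator Training

An *$(n,N,R)$-learner*, with $n,N,R\ge1$, receives $n$ independent demonstrations from $p$ and then proceeds in $R$ rounds.

At the start of a round it submits a list of at most $2^T$ costs, which may include earlier ones. Their generators are trained exactly and free of charge. The learner then makes adaptive queries $(f,v,\xi)$, where $f$ is on the list, $v$ is a prefix, and $\xi\in(0,1]$ is a tolerance. The answer has two independent parts:

- a sample from $q_f$ conditioned on the prefix $v$;
- the number $\log Z_v(f)+\xi U$, with $U$ uniform on $[-1,1]$.

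If $Z_v(f)=0$, the answer is "empty." A query has price $1/\xi$, so a plain sample has price one. The total price over all rounds may not exceed $N$.

Finally the learner outputs a cost $\hat f$. Its error is the total variation distance $\mathrm{TV}(p,q_{\hat f})$, taken to be $1$ if $q_{\hat f}$ is undefined. The learner may be randomized, and its computation is unrestricted.

One query with $v=\varnothing$ gives the generator's density at every observed trajectory to within a factor $e^{\xi}$. Some limit on precision is needed, since one exact real number could encode an entire environment. Other prefixes give soft values, action probabilities, and resets to the expert's states. Taking $f\equiv1$ and $v=\tau$ executes a chosen trajectory. Costs that ignore $x$ represent arbitrary policies, including those obtained by behavioral cloning.

### 2.4 Hypercontractivity

For $g:\{\pm1\}^k\to[0,\infty)$ and $r\in[0,1]^k$, let $\mathcal T_rg(s)=\mathbb E\,g(x)$, where the $x_i$ are independent signs with means $r_is_i$. Write $\mathcal T_\rho$ when all $r_i=\rho$. Let $\|g\|_z=(\mathbb E\, g^z)^{1/z}$ under the uniform distribution. For $z>1$ and $\rho^2(z+1)<1$, the inequalities of Bonami [5] and Borell [6] (see also [17]) state that

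$$\|\mathcal T_\rho g\|_{z}\le\|g\|_{1+\rho^2(z-1)},\qquad \|\mathcal T_\rho g\|_{-z}\ge\|g\|_{1-\rho^2(z+1)}.\tag{1}$$

## 3 A Lower Bound for All Learners

We describe a random environment in Section 3.1, and show in Section 3.2 that each round uncovers only one part of it. This leads to the following bound.

**Theorem 1.** *For every $\delta>0$ there is a constant $C$ with the following property. If $d\ge512\,T^6$ and*

$$CTn^2\,(CTN)^R\le2^T,$$

*then for every $(n,N,R)$-learner there are $\phi$ and $\theta$ on which its expected error is at least $1-\delta$.*

We take $C\ge 2$, so the hypothesis implies $R\le T$ and $2^T\ge C$.

### 3.1 A layered environment

The environment has $R+1$ layers of bad trajectories, each much rarer than the one before, and a final layer of good trajectories. Each bad layer can be recognized only through its own block of $\theta$.

Set

$$\rho=\frac1{4T},\qquad t=\frac1{32T^3},\qquad \ell=256\,T^5 .$$

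We use $R+1$ blocks of $\ell$ coordinates. Any other coordinates are set to zero and ignored, so we may assume $d=(R+1)\ell\le512T^6$. Then $t\le\rho$, $t^2d\le\frac12$, and $\rho t\ell=2T$.

Draw $s$ uniformly from $\{\pm1\}^d$. For $1\le j\le R+2$, let $P_j$ be the product distribution on $\{\pm1\}^d$ whose coordinate $k$ has mean

$$\begin{cases}ts_k&\text{in blocks before }j,\\ \rho s_k&\text{in block }j,\\ 0&\text{in blocks after }j.\end{cases}$$

Under $P_{R+2}$, every coordinate has mean $ts_k$.

Let $K_1=\dots=K_R=CTN$ and $K_{R+1}=\sqrt C\,T$. Starting from $U_1=\mathcal X$, form $U_{j+1}$ by keeping each element of $U_j$ independently with probability $1/K_j$. For each $j$ and each $\tau\in U_j$, independently draw $\phi_j(\tau)\sim P_j$. The *layer* of $\tau$ is the largest $j\le R+2$ with $\tau\in U_j$, and we set $\phi(\tau)=\phi_j(\tau)$ for that $j$.

A trajectory reaches the last layer with probability $\pi=\prod_jK_j^{-1}$. By hypothesis, the expected size of that layer satisfies

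$$G:=2^T\pi\ge\sqrt C\,n^2 .$$

The expert's parameter is $\theta=\operatorname{artanh}(t)\,s$. Equivalently,

$$p(\tau)=\frac{w(\phi(\tau))}{W},\qquad w(x)=\prod_k\frac1{1+ts_kx_k},\qquad W=\sum_\tau w(\phi(\tau)).$$

The measure $w\cdot P_{R+2}$ is exactly the uniform distribution. For a sign $y$ with mean $r$ we have $\mathbb E(1+ty)^{-1}=(1-tr)/(1-t^2)$. Since $(1-t^2)^{-d}\le2$, it follows that

$$\mathbb E_{P_{R+2}}w=1,\qquad \mathbb E_{P_{R+2}}w^2=\mathbb E_{\rm unif}\,w\le2,\qquad \mathbb E_{P_j}w\le2e^{-2T}\quad(j\le R+1).\tag{2}$$

### 3.2 Each round uncovers one layer

The proof rests on three facts, which we make precise in turn:

1. The demonstrations can be replaced by ones that are independent of $s$.
2. A test chosen without knowledge of the remaining blocks of $s$ cannot separate the remaining layers, even if it accepts with exponentially small probability.
3. In round $j$, layer $j$ masks all deeper layers, for every listed cost and every prefix.

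#### 3.2.1 The demonstrations do not reveal the cost

Define a *planted* experiment as follows. Choose $n$ distinct uniformly random trajectories as the demonstrations. Give them independent uniform features, and label them as belonging to layer $R+2$. Generate the rest of the environment as above, now with $U_1$ equal to $\mathcal X$ minus the demonstrations.

We claim that the original and planted laws of $s$, the layers, $\phi$, and the demonstrations are within total variation $7C^{-1/4}$. We also claim that in the planted experiment

$$\mathbb E\,p(U_{R+2})\ge1-12C^{-1/4}.\tag{3}$$

In the planted experiment, split $W=W_{\rm demo}+W_{\rm last}+W_{\rm rest}$ into the contributions of the demonstrations, of $U_{R+2}$, and of all other trajectories. By Equation 2, $\mathbb EW_{\rm demo}\le2n$ and $\mathbb EW_{\rm rest}\le2^{T+1}e^{-2T}\le1$. Given $s$, the sum $W_{\rm last}$ has mean $G-n\pi$ and variance at most $2G$. Therefore

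$$Y:=W_{\rm demo}+W_{\rm rest}+|W_{\rm last}-G|\quad\text{satisfies}\quad \mathbb EY\le3n+1+\sqrt{2G}\le6\sqrt G .$$

Equation 3 follows from Markov's inequality and the bound

$$1-p(U_{R+2})\le\mathbf 1\{W_{\rm last}<G/2\}+2(W_{\rm demo}+W_{\rm rest})/G .$$

Planting a trajectory multiplies the probability of its layer and features by $w\cdot\mathbf 1\{\text{layer }R+2\}/\pi$. On the support of the planted law, the ratio of the original law to the planted law is thus

$$\left(\frac GW\right)^{n}\prod_{i=0}^{n-1}\left(1-i2^{-T}\right).$$

The total variation distance is the planted expectation of $(1-\text{ratio})_+$. It is at most

$$n^22^{-T}+n\,\mathbb E(W/G-1)_+\le \frac{n^2}G+\frac{6n}{\sqrt G}\le7C^{-1/4}.$$

From now on we work in the planted experiment.

#### 3.2.2 A fixed test cannot separate the hidden layers

Let $g:\{\pm1\}^k\to[0,1]$ have uniform mean $\bar g$. Let $r\in[0,\rho]^k$ and $\gamma\ge2^{-T}$. We claim that, for uniform $s\in\{\pm1\}^k$,

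$$\begin{aligned}\bar g\le\gamma&\implies\Pr[\mathcal T_rg(s)>4\gamma]\le2^{-3T},\\ \bar g\ge\gamma&\implies\Pr[\mathcal T_rg(s)<\gamma/4]\le2^{-3T}.\end{aligned}\tag{4}$$

We may assume $\gamma\le1$. We may also assume that all $r_i=\rho$, because $\mathcal T_r=\mathcal T_\rho\mathcal T_{r/\rho}$, and $\mathcal T_{r/\rho}$ preserves both the mean and the range $[0,1]$.

Take $z=3T$ and $\beta=\rho^2(z+1)\le1/(4T)$. In the two cases respectively, Equation 1 and $0\le g\le1$ give

$$\|\mathcal T_\rho g\|_z\le\|g\|_{1+\beta}\le\gamma^{1/(1+\beta)}\le\gamma^{1-\beta}\le2\gamma,$$

$$\|\mathcal T_\rho g\|_{-z}\ge\|g\|_{1-\beta}\ge\gamma^{1/(1-\beta)}\ge\gamma^{1+2\beta}\ge\gamma/2 .$$

Markov's inequality applied to $(\mathcal T_\rho g)^{\pm z}$ proves Equation 4.

#### 3.2.3 The current layer masks the deeper ones

Let $\phi^{(j)}$ be the environment that equals $\phi_j$ on all of $U_j$ and equals $\phi$ elsewhere. The *ideal run* of the learner is the one in which round $j$ is answered using $\phi^{(j)}$. We regard its final output as a one-element list for a round $R+1$.

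Let $\mathcal H_j$ be the σ-field generated by:

- the random coins of the learner and of the oracle;
- the demonstrations and their features;
- the blocks of $s$ before $j$;
- the sets $U_1,\dots,U_j$ and the maps $\phi_1,\dots,\phi_{j-1}$.

The ideal list of round $j$ is $\mathcal H_j$-measurable. Given $\mathcal H_j$, the remaining blocks of $s$ are uniform, because $P_1,\dots,P_{j-1}$ do not involve them.

Let $\mathcal F_j$ be generated by $\mathcal H_j$, $s$, and $\phi_j$. All queries and answers in ideal round $j$ are $\mathcal F_j$-measurable. Given $\mathcal F_j$, each $\tau\in U_j$ enters $U_{j+1}$ with probability $1/K_j$. If it does, $\phi(\tau)$ follows a fixed mixture of $P_{j+1},\dots,P_{R+2}$.

For a listed cost $f$ and a prefix $v$, let $Z^\circ$ be the value of $Z_v(f)$ in $\phi^{(j)}$. The true value is $Z^\circ-\Delta_{\rm old}+\Delta_{\rm new}$, where

$$\Delta_{\rm old}=\sum_{\tau\in U_{j+1},\,\tau\sqsupseteq v}f(\tau,\phi_j(\tau)),\qquad \Delta_{\rm new}=\sum_{\tau\in U_{j+1},\,\tau\sqsupseteq v}f(\tau,\phi(\tau)).$$

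With the convention $0/0=0$, define

$$\Gamma(f,v,\xi)=\min\left\{1,\ \frac{2(\Delta_{\rm old}+\Delta_{\rm new})}{\xi Z^\circ}\right\}.$$

We claim that for each $j\le R+1$ there is an event $E_j\in\mathcal F_j$, of probability at least $1-(R+3)2^{1-T}$, on which

$$\mathbb E\left[\Gamma(f,v,\xi)\mid\mathcal F_j\right]\le\frac{402\,T}{\xi K_j}\qquad\text{for all listed }f\text{ and all }v,\xi.\tag{5}$$

The weight function $f$ can have any range, so a single deep trajectory could dominate $Z_v(f)$. We handle this by truncating $f$ at a level determined by $\mathcal H_j$. Fix $(f,v)$, and for $u>0$ put

$$g_u(x)=2^{-T}\sum_{\tau\in U_j,\,\tau\sqsupseteq v}\min\{1,f(\tau,x)/u\}\ \in[0,1].$$

Let $\bar P$ be the product distribution with means $ts_k$ in the blocks before $j$ and means zero elsewhere. Let $\gamma=100T\,2^{-T}$. Let $u_0$ be the smallest positive value of $f$ on the finite set $\mathcal X\times\{\pm1\}^d$; if there is none, then $\Gamma=0$ and there is nothing to prove. We distinguish two cases.

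- *Sparse case:* $\mathbb E_{\bar P}\,g_{u_0}\le\gamma$. Set $u=u_0$, so that $\min\{1,f/u\}=\mathbf 1\{f>0\}$.
- *Dense case:* otherwise, use continuity to choose $u>u_0$ with $\mathbb E_{\bar P}\,g_u=\gamma$.

Every $P_i$ with $i\ge j$ agrees with $\bar P$ on the blocks before $j$. Integrate out those blocks, and apply Equation 4 conditionally on $\mathcal H_j$. Except with probability $(R+2)2^{-3T}$, we obtain $\mathbb E_{P_i}g_u\le4\gamma$ for all $i>j$, and in the dense case also $\mathbb E_{P_j}g_u\ge\gamma/4$.

In the dense case, given $\mathcal H_j$ and such an $s$, the quantity

$$\sum_{\tau\in U_j,\,\tau\sqsupseteq v}\min\{1,f(\tau,\phi_j(\tau))/u\}$$

is a sum of independent $[0,1]$ variables with mean at least $25T$. By the Chernoff bound it is at least $2$, except with probability $e^{-25T/8}\le2^{-3T}$. In that event $Z^\circ\ge2u$.

Let $E_j$ be the event that these conclusions hold for all of the at most $2^{2T+1}$ pairs $(f,v)$. A union bound gives the stated probability. Note that $E_j$ depends only on the list of round $j$, together with $s$, $U_j$, and $\phi_j$.

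On $E_j$, the sum

$$S=\sum_{\tau\in U_{j+1},\,\tau\sqsupseteq v}\min\{1,f(\tau,\phi(\tau))/u\}$$

satisfies $\mathbb E[S\mid\mathcal F_j]\le2^T\cdot4\gamma/K_j=400T/K_j$. Moreover,

$$\min\left\{1,\frac{2\Delta_{\rm new}}{\xi Z^\circ}\right\}\le\frac S\xi .$$

In the dense case this follows from $Z^\circ\ge2u$ and $\min\{1,\Delta_{\rm new}/u\}\le S$. In the sparse case it holds because $\Delta_{\rm new}>0$ implies $S\ge1$. Finally, $\mathbb E[\Delta_{\rm old}\mid\mathcal F_j]\le Z^\circ/K_j$. Adding the two contributions proves Equation 5.

### 3.3 The learned generator misses the expert

Fix the whole layered environment and a query in round $j$. We first check that $\Gamma$ bounds both of the following:

- the total variation distance between the true and ideal answers;
- the probability that the true sample lies in $U_{j+1}$.

Both are immediate if $\Gamma\in\{0,1\}$. Otherwise let $y=(\Delta_{\rm old}+\Delta_{\rm new})/Z^\circ<\frac12$. The two unnormalized sampling distributions share a part of mass $Z^\circ-\Delta_{\rm old}$, so the samples differ in total variation by at most $y$. The two log normalizers differ by at most $2y$, so their noisy versions differ in total variation by at most $y/\xi$. The sum is at most $\Gamma$. The true probability of $U_{j+1}$ is $\Delta_{\rm new}/Z_v(f)\le2y\le\Gamma$.

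Now couple the true and ideal runs, using a maximal coupling of the next answer as long as their transcripts agree. Given the layered environment, $E_j$ is decided before any answer of round $j$. Hence the probability that all $E_j$ hold and the runs separate is at most

$$\sum_{j=1}^R\mathbb E\Bigg[\mathbf 1_{E_j}\sum_{\substack{(f,v,\xi)\text{ queried in}\\ \text{ideal round }j}}\Gamma(f,v,\xi)\Bigg]\le\frac{402\,TN}{CTN}=\frac{402}C .$$

Here we conditioned on $\mathcal F_j$, applied Equation 5, and used the budget $\sum1/\xi\le N$.

Next apply Equation 5 with $j=R+1$ to the ideal output, taking $v=\varnothing$ and $\xi=1$. The mass that its true generator puts on $U_{R+2}$, multiplied by $\mathbf 1_{E_{R+1}}$, has expectation at most $402/\sqrt C$. We count this mass as zero if the generator is undefined.

The learner's error is at least $p(U_{R+2})-q_{\hat f}(U_{R+2})$. Using Equation 3 and undoing the planting, its expected error in the original experiment is at least

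$$1-19C^{-1/4}-\frac{402}C-\frac{402}{\sqrt C}-(R+1)(R+3)2^{1-T}.$$

Since $R\le T$ and $2^T\ge C$, this exceeds $1-\delta$ when $C$ is large. Some fixed pair $(\phi,\theta)$ is at least as hard as the average, which proves Theorem 1. ∎

### 3.4 Discussion

In this environment the cost class is correctly specified, so the optimal discriminator recovers $p$ against every generator of full support. The obstacle is that the samples from round $j$ carry almost no information about the blocks of $\theta$ after $j$. The learner must use block $j$ to suppress one kind of bad behavior before it can see the next kind. Training many generators at once does not help, because their costs are all chosen before block $j$ is known.

## 4 A GAN That Attains the Bound

We now show that the density-aware discriminator meets Theorem 1 for every number of rounds.

**Theorem 2.** *There is a polynomial $B=B(d,T,1/\varepsilon)$ with the following property. Let $0<\varepsilon<1$ and $1\le R\le T$. If $n,N\ge B$ and*

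$$(n/B)^2\,(N/B)^R\ge2^T,$$

*then some $(n,N,R)$-learner has expected error at most $\varepsilon$ for every $\phi$ and $\theta$. It trains one generator per round and uses only the empty prefix.*

### 4.1 A clipped generator update

Write $\psi(\tau)=(\phi(\tau),1)$, so that $\log p$ is linear in $\psi$. Set

$$m=\left\lceil\frac{8(d+1)}\varepsilon\right\rceil,\qquad\kappa=\frac{\varepsilon}{16\sqrt m},\qquad L=T+d+1 .$$

Let $\nu,\Lambda\le2^T$ be positive integers with $\nu^2\Lambda^R\ge2^T$. Put $\lambda=16\Lambda$ and $h=16\Lambda^R2^{-T}$. An integer $M$, polynomial in $d$, $T$ and $1/\varepsilon$, will be fixed below.

Suppose the density of a generator $q$ is reported as $\tilde q=e^\zeta q$, for an unknown constant $|\zeta|\le\kappa$. To *fit a discriminator with class ratio $a:b$*, draw $(a+b)M$ independent labeled examples. Each is a fresh demonstration with probability $a/(a+b)$, and a sample from $q$ otherwise. Then minimize the log loss of

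$$D_\omega(\tau)=\frac{a\,e^{\omega\cdot\psi(\tau)}}{a\,e^{\omega\cdot\psi(\tau)}+b\,\tilde q(\tau)},\qquad \omega\in[-L,L]^{d+1}.$$

This is the discriminator of [9] with unequal class sizes, as is usual in NCE [11]. Fitting it is a convex problem. For a minimizer $\hat\omega$, write $\tilde p=e^{\hat\omega\cdot\psi}$. For the analysis, also write $\hat p=e^{-\zeta}\tilde p$.

The learner has three stages.

**Adversarial training.** Start with $f_1\equiv1$. In round $r$, train $q_r=q_{f_r}$, and obtain $\tilde q_r$ from one query of tolerance $\kappa$. Fit a discriminator with class ratio $1:\lambda$, and set

$$f_{r+1}=\min\{\tilde p_r,\ \lambda\tilde q_r\}=\lambda\tilde q_r\cdot\min\left\{\frac{D}{1-D},\,1\right\}.$$

The update of [9] would be $f_{r+1}=\tilde p_r$. Ours clips the log odds from above.

**Memorization.** Draw $m\nu$ fresh demonstrations, and let $q_0$ be their empirical distribution. Fit a discriminator against $q_0$ with class ratio $\nu:1$, obtaining $\tilde p_0=\hat p_0$. This stage needs no queries.

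**Output.** Call the first $m$ memorized demonstrations $\tau_1,\dots,\tau_m$ the *anchors*. Set

$$y_i=\begin{cases}\log\tilde p_R(\tau_i)&\text{if }\tilde p_R(\tau_i)<h/8,\\ \log\tilde p_0(\tau_i)&\text{otherwise.}\end{cases}$$

Let $\Psi$ be the matrix with columns $\psi(\tau_i)$, let $\Psi^+$ be its pseudoinverse, and let $\mathcal E=\{\Psi\alpha:\|\alpha\|_2\le1\}$. Output $\hat f=\exp(y\cdot\Psi^+\psi)$ where $\psi\in\mathcal E$, and $\hat f=0$ elsewhere.

### 4.2 Analysis of the algorithm

Four facts combine to prove Theorem 2:

1. Each discriminator is accurate where its two weighted classes overlap.
2. Each round raises the generator's coverage of the expert by a factor $\Lambda$.
3. Memorization handles trajectories of probability at least $\nu^{-2}$.
4. Accurate values at the anchors determine an accurate generator.

#### 4.2.1 The discriminator is accurate on the overlap

Condition on $q$ and $\zeta$, and write $A=ap$, $\hat A=a\hat p$, and $Q=bq$. In all our uses $a+b\le2^{T+5}$. We claim that

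$$\mathbb E\sum_\tau\frac{Q\,(\sqrt{\hat A}-\sqrt A)^2}{\hat A+Q}\le\eta:=\frac{2+2(d+1)\log\!\big(3\cdot2^{T+5}ML(d+1)\big)}{M}.\tag{6}$$

The proof is the standard Hellinger argument for maximum likelihood [23]. Let $k=(a+b)M$. The true conditional probability of a demonstration label is $A/(A+Q)$. It belongs to our class of discriminators, since $|\log Z|\le T+d$.

Let $\mathrm{aff}_\omega(\tau)$ be the Hellinger affinity between the true label distribution at $\tau$ and the one predicted by $D_\omega$. Let $H(\omega)=1-\mathbb E\,\mathrm{aff}_\omega(\tau)$, with $\tau\sim(A+Q)/(a+b)$. Let $\mathcal L(\omega)$ be the log likelihood ratio of $\omega$ to the truth on the $k$ examples. For fixed $\omega$,

$$\mathbb E\,e^{\mathcal L(\omega)/2}=(1-H(\omega))^k\le e^{-kH(\omega)}.$$

Cover the parameter box to sup-norm accuracy $1/(k(d+1))$ by $J\le(3Lk(d+1))^{d+1}$ points, and let $\omega'$ be the point nearest to $\hat\omega$. This rounding changes each log probability by at most $1/k$. Thus $\mathcal L(\omega')\ge-1$ and $H(\hat\omega)\le H(\omega')+1/(2k)$. Summing over the cover gives $\mathbb E\,e^{\mathcal L(\omega')/2+kH(\omega')}\le J$. By Jensen's inequality,

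$$\mathbb E\,H(\hat\omega)\le(1+\log J)/k .$$

Equation 6 now follows from

$$2(1-\mathrm{aff}_{\hat\omega})\ge1-\mathrm{aff}_{\hat\omega}^2=\frac{Q\,(\sqrt{\hat A}-\sqrt A)^2}{(A+Q)(\hat A+Q)} .$$

We use two consequences. Call $\tau$ *inaccurate* if $|\log(\hat p(\tau)/p(\tau))|>\kappa$. At such a point, with $V=\max\{A,\hat A\}$, we have $(\sqrt{\hat A}-\sqrt A)^2\ge\kappa^2V/8$ and $QV/(\hat A+Q)\ge\frac12\min\{V,Q\}$. Hence

$$\mathbb E\sum_{\tau\text{ inaccurate}}\min\big\{a\max(p,\hat p),\ bq\big\}\le\sigma:=\frac{16\eta}{\kappa^2}.\tag{7}$$

For class ratio $1:\lambda$, call $\tau$ *underestimated* if $\hat p<\frac14\min\{p,\lambda q\}$ there. Its term in Equation 6 is then at least $p(\tau)/5$, so

$$\mathbb E\,p(\text{underestimated points})\le5\eta\le\sigma.\tag{8}$$

We fix $M$, polynomial in $d$, $T$ and $1/\varepsilon$, large enough that $6mT\sqrt\sigma\le\varepsilon/4$.

#### 4.2.2 Each round multiplies coverage by $\Lambda$

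The generator $q_{r+1}$ is proportional to $\min\{\hat p_r,\lambda q_r\}$. Accurate points contribute at most $e^\kappa\le3$ to the sum of this function. By Equation 7, inaccurate points contribute at most $1$, except with probability $\sigma$. This is the purpose of clipping: without it, a few overestimated points could absorb all the mass.

Suppose all these sums are at most $4$, and $\tau$ is never underestimated. Then $q_{r+1}(\tau)\ge\min\{p(\tau)/16,\ \Lambda q_r(\tau)\}$. Since $q_1=2^{-T}$, induction gives

$$q_r(\tau)\ge\min\{p(\tau)/16,\ \Lambda^{r-1}2^{-T}\}.$$

In the last round, therefore,

$$\lambda q_R(\tau)\ge\min\{p(\tau),h\},\qquad \tilde p_R(\tau)\ge\tfrac18\min\{p(\tau),h\}.\tag{9}$$

The anchors are independent of the adversarial stage. By Equation 8, a given anchor is underestimated in some round with probability at most $R\sigma$. By Equation 7, the probability that it satisfies $\lambda q_R\ge p$ and is nevertheless inaccurate for $\hat p_R$ is at most $\sigma$.

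#### 4.2.3 Memorization handles the likely trajectories

We claim that a given anchor $\tau_i$ both has $p(\tau_i)\ge\nu^{-2}$ and is inaccurate for $\hat p_0$ with probability at most $3\sqrt\sigma$.

If $p(\tau_i)\ge\nu^{-2}$, then

$$\mathbb E[q_0(\tau_i)\mid\tau_i]\le\frac1{m\nu}+p(\tau_i)\le2\nu p(\tau_i).$$

So $q_0(\tau_i)\le\nu p(\tau_i)/\sqrt\sigma$, except with conditional probability $2\sqrt\sigma$.

Let $I$ be the set of inaccurate points with $q_0\le\nu p/\sqrt\sigma$. On $I$ we have $q_0\le\min\{\nu p,q_0\}/\sqrt\sigma$. The discriminator depends on the memorized batch only through $q_0$. Exchangeability and Equation 7 thus give

$$\Pr[\tau_i\in I]=\mathbb E\,q_0(I)\le\sqrt\sigma,$$

which proves the claim.

#### 4.2.4 The anchors determine the generator

The exceptional events of the last two subsections have total probability at most

$$R\sigma+m(R\sigma+\sigma+3\sqrt\sigma)\le6mT\sqrt\sigma\le\varepsilon/4 .$$

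Suppose none occurs. By Equation 9, every anchor with $p(\tau_i)\le h$ is accurate for $\hat p_R$. There are two cases.

- If $\tilde p_R(\tau_i)<h/8$, then Equation 9 forces $p(\tau_i)<h$, so $\tau_i$ is accurate for $\hat p_R$.
- If $\tilde p_R(\tau_i)\ge h/8$, then either $p(\tau_i)>h$, or accuracy gives $p(\tau_i)\ge e^{-2\kappa}h/8$. Either way $p(\tau_i)\ge h/16\ge\nu^{-2}$, so $\tau_i$ is accurate for $\hat p_0$.

In both cases $|y_i-\log p(\tau_i)|\le2\kappa$.

If $\psi(\tau)\in\mathcal E$, then $\alpha=\Psi^+\psi(\tau)$ has norm at most one, and linearity gives $\log p(\tau)=\sum_i\alpha_i\log p(\tau_i)$. Thus $|\log\hat f-\log p|\le2\kappa\sqrt m$ at such points, and $q_{\hat f}\ge e^{-4\kappa\sqrt m}p$ there. It follows that

$$\mathrm{TV}(p,q_{\hat f})\le p(\psi\notin\mathcal E)+\varepsilon/4 .$$

To bound the first term, add one more independent demonstration, and let $\psi_1,\dots,\psi_{m+1}$ be the resulting feature vectors. Let $\Pi$ be the orthogonal projection in $\mathbb R^{m+1}$ onto the column space of the matrix with these rows. Then

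$$\psi_i=\sum_j\Pi_{ij}\psi_j,\qquad\sum_{j\ne i}\Pi_{ij}^2=\Pi_{ii}(1-\Pi_{ii}).$$

If $\Pi_{ii}\le\frac12$, this writes $\psi_i$ as a combination of the others with squared coefficient norm $\Pi_{ii}/(1-\Pi_{ii})\le1$. Since $\operatorname{tr}\Pi\le d+1$, at most $2(d+1)$ indices fail this condition. By exchangeability,

$$\mathbb E\,p(\psi\notin\mathcal E)\le\frac{2(d+1)}{m+1}\le\varepsilon/4 .$$

The expected error is therefore at most $3\varepsilon/4$.

It remains to count resources. Let $B_0$ be a polynomial that bounds both $m+(T+1)M$ and $T(16M+1/\kappa)$. In expectation, the algorithm uses at most $\nu B_0$ demonstrations and pays at most $\Lambda B_0$ for queries. Take

$$B=16B_0/\varepsilon,\qquad\nu=\min\{\lceil n/B\rceil,2^T\},\qquad\Lambda=\min\{\lceil N/B\rceil,2^T\}.$$

The hypothesis of Theorem 2 gives $\nu^2\Lambda^R\ge2^T$. Stop with an arbitrary output if either budget would be exceeded. By Markov's inequality this has probability at most $\varepsilon/4$, which completes the proof. ∎

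## 5 Related Work

Lee et al. [14] proved that NCE with moment-matched Gaussian noise can have exponentially large asymptotic error. Chehab et al. [7] proved an exponential lower bound for NCE estimates of a normalizing constant, and showed that annealing along a path to a known target removes it. These are the closest earlier results. Theorem 1 applies to every estimator and every adaptive choice of generators, at finite sample sizes. It shows that when the cost is unknown, a useful path cannot in general be laid out in advance. This includes paths built by splicing demonstrations with generated samples, in the spirit of Rhodes et al. [19].

Block & Shetty [4] and Micaletto [16] gave finite-sample upper and lower bounds for estimating normalizing constants from fixed distributions. Kim et al. [13] used improving coverage to separate on-policy from offline preference learning. Liu et al. [15] noted the lack of theory showing that alternating training has an advantage in energy-based imitation. We are not aware of an earlier matching tradeoff between rounds and samples for MaxEnt IRL.

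Swamy et al. [20] showed that the reinforcement learning step of IRL can take exponentially many interactions, and avoided this by resetting to expert states. Our bound persists when that step is free and resets are allowed. There is no conflict, since their guarantees are relative to a given policy class, and our learner is given only a class of costs.

Nemirovski [18] used hidden layers that must be found in order to prove lower bounds for parallel optimization. The same principle appears in work of Balkanski & Singer [3], Karbasi & Larsen [12], and Anari et al. [2], and we borrow it here. The planting step is also a standard device [1]. The additional difficulty in Section 3 is to hide the layers from arbitrary unbounded costs, and from demonstrations that exactly follow a linear cost, without losing anything in the exponent.

Tu [22] and Cranko & Nock [8] studied repeated reweighting of a density by a classifier, and our adversarial stage belongs to this family. Takenouchi & Kanamori [21] fitted unnormalized discrete models by localizing to the empirical distribution, which is the idea behind our memorization stage.

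## 6 Discussion

We determined how much generator training MaxEnt IRL requires in the worst case. Fix the target error at $1/10$, and let $d\ge512T^6$ be polynomial in $T$. Theorems 1 and 2 then have the following consequences.

- For $B\le n\le2^{T/2}$ and $1\le R\le T$, the least sufficient $N$ is $(2^T/n^2)^{1/R}$, up to a factor $T^{O(1)}$ that is uniform in $R$.
- If $n$ and $N$ are sufficiently large polynomials in $T$, then $\Theta(T/\log T)$ rounds are necessary and sufficient.
- If $n\ge B$, $\log n=o(T)$, and $\log T\ll\log N\ll T$, the optimal number of rounds is $(1+o(1))\,T/\log_2N$.

Thus the independence of the optimal discriminator from the generator cannot be turned into a method with few rounds and few samples. On the other hand, once the generator update is clipped and the memorization and output stages are added, no other discriminator or loss saves more than a polynomial factor in the worst case.

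The results have limits. The lower bound treats the environment as a black box, so it does not establish computational hardness for an explicitly given feature map. It uses order $T^6$ features, and we have not determined the tradeoff for much smaller $d$. The upper bound assumes a correctly specified cost and exact generators, and its clipped costs lie outside the linear class. Whether generators trained only on linear costs can attain the same tradeoff remains open.
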